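# Minimum risk soft thresholds and their false discoveries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft thresholds are commonly tuned for minimum squared error. This paper asks what fraction of the coefficients that survive such a threshold is pure noise. For symmetric log-concave noise, the marginal false discovery rate has a lower bound that depends only on the fraction $\epsilon$ of nonzero coefficients. The bound behaves as $1-1/\log(1/\epsilon)$ for small $\epsilon$. For normal noise and nonzeros of equal magnitude, the rate *decreases* as the noise grows, and it reaches the bound in the heavy noise limit. The result extends to the lasso with minimum prediction risk, for normal noise and any design with unit columns and Gram eigenvalues in a fixed interval $[\kappa_0,\kappa]$, $\kappa_0>0$. Uniformly in signal and noise level, the share of true discoveries is then at most $(\max(1,\kappa/2)+o(1))/\log(1/\epsilon)$. This constant is sharp.

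**Keywords**

Threshold, lasso, false discovery rate, heavy noise

## 1 Introduction

A threshold estimates a sparse vector, and it also selects some of its entries. Jansen [3] described the minimum risk soft threshold at both ends of the noise scale. It is proportional to $\sigma$ in light noise and to $\sigma^2$ in heavy noise, with a constant that solves

$$\sum_j G(Kv_j)=0,\qquad G(x)=x\sinh x-\cosh x. \tag{1}$$

This paper asks at which noise level that threshold selects best, and how well it can select at all. One might expect light noise to be the most favorable case. We find that the best case is the heavy noise limit, and that Equation (1) yields a bound valid at every noise level. The underlying reason is an entropy inequality: the position of a surviving coefficient is within one nat of being uniformly distributed, whatever the signal.

It is well known that tuning for prediction selects too many variables. Leng, Lin and Wahba [5] showed, for orthogonal designs, that the probability of finding the exact model stays away from one. Meinshausen and Bühlmann [6] gave an example in which it tends to zero. The closest quantitative result is the trade-off between power and false discoveries of Su, Bogdan and Candès [9]. It holds along the whole lasso path, for independent normal designs in a proportional limit, but its lower bound vanishes when the power goes to zero. In that same limit, Mousavi, Maleki and Baraniuk [7] proved that the risk has a unique minimum, and Wang, Weng and Maleki [11] analyzed this minimum in heavy noise.

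The bounds below concern the minimum risk threshold, but they need no assumption on power or signal strength, and they tend to one for sparse data. For soft thresholding they are exact at every finite length. For the lasso they cover all well-conditioned deterministic designs, including those in which zero and nonzero coefficients belong to correlated columns.

## 2 Definitions

We observe $y=Xv+\omega$. The fixed vector $v$ has length $N$, with $N_1$ nonzeros and $N_0$ zeros, and $\epsilon=N_1/N\in(0,1)$. The columns of $X$ have unit norm and $\Sigma=X^TX$ is invertible. Except in Proposition 1, the entries of $\omega$ are independent $N(0,\sigma^2)$. We write $\phi$ for the standard normal density and $\bar\Phi$ for its upper tail.

The lasso estimator [10] and its risk are

$$\hat v=\arg\min_u \tfrac12\|y-Xu\|^2+\lambda\|u\|_1,\qquad R(\lambda)=E\|X(\hat v-v)\|^2 .$$

For $X=I$, this is soft thresholding at $\lambda$. Let $S$ be the support of $\hat v$, and put $s=\operatorname{sign}(\hat v)$, $P_j=\Pr(j\in S)$ and $M=\sum_jP_j$. We study

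$$\mathrm{FDR}=\frac1M\sum_{v_j=0}P_j,\qquad D=\sum_j\frac{P_j}{M}\log\frac{NP_j}{M}.$$

Throughout, FDR is this *marginal* false discovery rate, a ratio of expected counts. The quantity $D$ is the relative entropy of the position of a survivor with respect to the uniform distribution.

Jensen's inequality gives $\sum_j f_jP_j/M\le D+\log(N^{-1}\sum_je^{f_j})$ for any numbers $f_j$. Let $L=\log(1/\epsilon)>1$, and take $f_j=L-\log L$ on the support of $v$ and zero elsewhere. Then

$$1-\mathrm{FDR}\le\frac{D+1/L}{L-\log L}. \tag{2}$$

Put $b=X^Ty$ and $\xi=X^T\omega$. For a set $A$, the vector $u_A$ is $u$ with its entries outside $A$ set to zero. The matrix $\Sigma_{SS}^{-1}$ acts on vectors supported on $S$.

The optimality conditions say that $b-\Sigma\hat v$ equals $\lambda s$ on $S$ and is at most $\lambda$ in absolute value elsewhere. For fixed $\lambda$ these inequalities are almost surely strict, so $S$ and $s$ are locally constant and $\partial\hat v/\partial\lambda=-\Sigma_{SS}^{-1}s$. As $\hat v$ is Lipschitz in $\lambda$, dominated convergence gives

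$$\tfrac12R'(\lambda)=E\left[s^T\Sigma_{SS}^{-1}r\right],\qquad r=(\lambda s-\xi)_S. \tag{3}$$

Our bounds use only $R'(\lambda)\le0$. They therefore hold at every local minimum of the risk in $(0,\infty)$.

## 3 Main result

Let $x_\epsilon>0$ be the solution of $G(x)=N_0/N_1$. This is Equation (1) for a vector whose nonzeros have equal magnitude. For $\epsilon\to0$ we have $x_\epsilon\sim\log(1/\epsilon)$.

**Proposition 1** *Let $X=I$, and let the noise be i.i.d. with a positive, symmetric, log-concave density. If $0<\lambda<\infty$ and $R'(\lambda)\le0$, then*

$$D\le1\qquad\text{and}\qquad \mathrm{FDR}\ge1-\frac1{x_\epsilon\tanh x_\epsilon}. \tag{4}$$

The next result shows that the second bound is sharp for every $N_0$ and $N_1$.

**Proposition 2** *Let $X=I$, let the noise be normal, and let all nonzeros of $v$ have the same magnitude. The FDR of the minimum risk threshold is a strictly decreasing function of $\sigma$. For $\sigma\to\infty$ it tends to the bound in (4). For $\sigma\to0$ it tends to $k\bar\Phi(k)/\phi(k)$, where $k$ solves $N_1k=2N_0[\phi(k)-k\bar\Phi(k)]$.*

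By (2), the constant in $D\le1$ is then sharp as well. We begin with a lemma.

**Lemma 1** *Let $Z$ have a positive log-concave density $f$ and upper tail $\bar F$. Put $p=\bar F(\lambda)$ and $h=f(\lambda)/p$. For any event $\mathcal E$ of probability $\pi$,*

$$E[\lambda-Z;\mathcal E]\ge\frac\pi h\left(\log\frac\pi p-1\right).$$

**Proof:** The function $\log\bar F$ is concave, so it lies below its tangent at $\lambda$. This gives $\lambda-Z\ge h^{-1}\log(\bar F(Z)/p)$. Since $\bar F(Z)$ is uniform on $(0,1)$, the expectation on $\mathcal E$ is at least $h^{-1}\int_0^\pi\log(u/p)\,du$. □

**Proof of Proposition 1:**

Let $\alpha_j^\pm=\bar F(\lambda\mp v_j)/p$. Apply Lemma 1 to $\pm\omega_j$ on the event $s_j=\pm1$. Equation (3) gives

$$0\ge\tfrac12R'(\lambda)\ge\frac ph\sum_j\sum_\pm\left(\alpha_j^\pm\log\alpha_j^\pm-\alpha_j^\pm\right).$$

The density is symmetric and unimodal, so $\alpha_j^++\alpha_j^-\ge2$. Write this sum as $2\cosh x_j$ with $x_j\ge0$, so that $P_j=2p\cosh x_j$.

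Log-concavity gives $\alpha_j^+\alpha_j^-\le1$. The pair $\alpha_j^\pm$ thus has the same sum as the pair $e^{\pm x_j}$ and is at least as spread out. By convexity, $\sum_\pm\alpha_j^\pm\log\alpha_j^\pm\ge2x_j\sinh x_j$. Hence

$$\sum_jG(x_j)\le0. \tag{5}$$

The heavy noise equation (1) therefore survives at every noise level as an inequality.

Since $M\ge2Np$ and $\log\cosh x\le x\tanh x$, we obtain

$$D\le\frac{\sum_j\cosh x_j\log\cosh x_j}{\sum_j\cosh x_j}\le\frac{\sum_jx_j\sinh x_j}{\sum_j\cosh x_j}\le1 .$$

Next, $G$ is an increasing convex function of $\cosh x$, with derivative $x\coth x$. Each zero of $v$ contributes $-1$ to (5). By Jensen's inequality, the average of $\cosh x_j$ over the nonzeros is at most $\cosh x_\epsilon$. So

$$1-\mathrm{FDR}\le\frac{N_1\cosh x_\epsilon}{N_0+N_1\cosh x_\epsilon}=\frac{\cosh x_\epsilon}{x_\epsilon\sinh x_\epsilon}.\qquad\square$$

**Proof of Proposition 2:**

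Put $T=\lambda/\sigma$, and let $a$ be the common magnitude divided by $\sigma$. Define $P(T,a)=\bar\Phi(T-a)+\bar\Phi(T+a)$ and

$$H(T,a)=TP-\phi(T-a)-\phi(T+a)=\phi(T)\int u\,(1_{u<a}+1_{u<-a})\,e^{Tu-u^2/2}\,du. \tag{6}$$

By (3), $R'(\lambda)/(2\sigma)=N_1H(T,a)+N_0H(T,0)$. The integral in (6) is strictly increasing in $T$ and in $a$. It is negative at $T=0$, and it tends to infinity with $T$ if $a>0$. So the minimum risk threshold is unique, as is known [7], and $T$ increases strictly with $\sigma$.

We first recover the two limits of [3]. For $a\to\infty$ we have $H(T,a)\to T$, whence $T\to k$. The true discoveries then number $N_1$ and the false ones $2N_0\bar\Phi(k)$, which gives the stated value.

For $a\to0$ and $T=x/a$, the substitution $u=au'$ shows that

$$\frac{N_1H(T,a)+N_0H(T,0)}{a^2\phi(T)}\to\frac{2}{x^2}\left[N_1G(x)-N_0\right].$$

At the minimum we thus have $aT\to x_\epsilon$. The ratio $\theta=P(T,a)/P(T,0)$ then tends to $\cosh x_\epsilon$. As $\mathrm{FDR}=N_0/(N_0+N_1\theta)$, this gives the bound in (4).

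It remains to show that $\theta$ increases with $T$. For standard normal $Z$, let

$$m(T)=E[Z-T\mid Z>T]=\phi(T)/\bar\Phi(T)-T,\qquad\gamma=-m'/m.$$

Direct calculation gives $E[(Z-T)^2\mid Z>T]=1-Tm$ and $\operatorname{Var}(Z\mid Z>T)=-m'$. In particular $m$ decreases. The second moment also equals $2\int_T^\infty m\bar\Phi/\bar\Phi(T)$, so it is at most $2m^2$. Therefore

$$0<\gamma\le m<1/T,$$

and $Tm$ is strictly increasing.

Since $H(T,0)=-mP(T,0)$, the minimum satisfies $\Gamma=N_0/N_1$, where $\Gamma=H(T,a)/(mP(T,0))$. Regard $\Gamma$ as a function of $(T,\theta)$. Its range of $\theta$ grows with $T$, and $\Gamma=-1$ at $\theta=1$. Using subscripts for partial derivatives,

$$P_a=2\phi(T)e^{-a^2/2}\sinh(aT),\qquad H_a=aP_a\coth(aT).$$

It follows that

$$\frac{\partial\Gamma}{\partial\theta}=\frac am\coth\left(\frac am\cdot Tm\right)>0. \tag{7}$$

The right hand side increases in $a/m$ and decreases in $Tm$.

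Along a curve of constant $\theta>1$ we have $da/dT=-(H+mP)/P_a$. Hence $a/m$ decreases along this curve provided that $J=H+mP-\gamma aP_a$ is positive. This is the case, because $J=0$ at $a=0$ and

$$J_a=P_a\left[(1-\gamma T)\,a\coth(aT)+(m-\gamma)+\gamma a^2\right]>0.$$

So (7) decreases strictly in $T$ at fixed $\theta>1$, and by integration so does $\Gamma$. The solution $\theta$ of $\Gamma=N_0/N_1$ therefore increases strictly with $T$. □

## 4 The non-orthogonal case

In a non-orthogonal basis the coefficients interact, and the risk no longer splits into separate terms. The conclusion nevertheless persists, with a constant that changes only once the largest eigenvalue exceeds two.

**Proposition 3** *Fix $0<\kappa_0<1\le\kappa$ and put $\kappa^*=\max(1,\kappa/2)$. Let the noise be normal and let the eigenvalues of $\Sigma$ lie in $[\kappa_0,\kappa]$. If $0<\lambda<\infty$ and $R'(\lambda)\le0$, then $D$ is bounded by a constant depending only on $\kappa_0$ and $\kappa$. Moreover,*

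$$D\le\kappa^*+o(1)\ \text{ as } M/N\to0,\qquad 1-\mathrm{FDR}\le\frac{\kappa^*+o(1)}{\log(1/\epsilon)}\ \text{ as }\epsilon\to0. \tag{8}$$

*The terms $o(1)$ are uniform in $N$, $X$, $v$, $\sigma$ and $\lambda$. Neither bound holds with a smaller constant, even for global minimizers of $R$.*

A global minimizer in $(0,\infty)$ always exists. To see this, take $\sigma=1$. By (3), $R'(0+)$ is $-2\sum_jE[\operatorname{sign}(v_j+z_j)z_j]<0$, where $z=\Sigma^{-1}\xi$. If $|S|\ge2$, or if two entries of $b$ exceed $\lambda$ in absolute value, then $b^T\Sigma^{-1}b\ge2\lambda^2/(2-\kappa_0)$. For large $\lambda$ this event has probability at most $e^{-(1+c)\lambda^2/2}$ with $c>0$. Outside it, $\hat v$ is the soft thresholded $b$. So $R'(\lambda)/2=\sum_jH(\lambda,|(\Sigma v)_j|)+o(\phi(\lambda))$, which is eventually positive by (6).

The proof of Proposition 3 separates the rarely selected coefficients from the others. The former behave as in the orthogonal case, and each of the latter adds a large positive amount to $R'$. We leave out one column at a time, a device used for the lasso in [4], and control the fluctuations by gradient inequalities, as is done for other purposes in [1].

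**Lemma 2** *Let $W$ be a centered 1-Lipschitz function of a standard normal vector, and let $Q=E\|\nabla W\|^2$. Then $E(e^{W^2/8}-1)\le CQ$ for an absolute constant $C$. In particular, $EW^2$ and $EW^4$ are $O(Q)$.*

**Proof:** The Maurey–Pisier inequality [8, Theorem 2.2] states that $E\Psi(W)\le E\Psi(\frac\pi2\|\nabla W\|Z)$ for convex $\Psi$, with $Z$ an independent standard normal variable. Take $\Psi(x)=e^{x^2/8}-1$, and use $\Psi(tx)\le t^2\Psi(x)$ for $0\le t\le1$. □

**Proof of Proposition 3:**

By scaling, take $\sigma=1$. The constants $C$ depend only on $\kappa_0$ and $\kappa$. We use repeatedly that $\sum_i\Sigma_{ij}^2\le\kappa$.

*Step 1: leaving out one column.* Let $\hat v^{(j)}$ be the lasso solution under the constraint $u_j=0$. It is a function of $\xi_{-j}=(\xi_i)_{i\ne j}$. Put $U_j=b_j-(\Sigma\hat v^{(j)})_j$. The optimality conditions and convexity give

$$s_j=\operatorname{sign}(U_j)\,1\{|U_j|>\lambda\},\qquad \hat v=\hat v^{(j)}\ \text{ if } j\notin S.$$

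Write $U_j=a_j+\xi_j-W_j$, where $a_j=EU_j$ and $W_j$ is a centered function of $\xi_{-j}$.

The gradient of $W_j$ with respect to $\omega$ is the projection of column $j$ onto the span of the columns active in $\hat v^{(j)}$. Its norm is at most one. On the event $j\notin S$, its squared norm is at most $\kappa_0^{-1}\sum_{i\in S}\Sigma_{ij}^2$. So $Q_j=E\|\nabla W_j\|^2$ satisfies

$$Q_j\le P_j+\kappa_0^{-1}\sum_i\Sigma_{ij}^2P_i,\qquad\sum_jQ_j\le CM. \tag{9}$$

Split $\xi_j=Y_j+Y_j'$ with $Y_j=E[\xi_j\mid\xi_{-j}]$. Then $Y_j'$ is independent of $\xi_{-j}$ and has variance in $[\kappa_0,1]$. Also $\operatorname{Var}Y_j\le\rho^2$, where $\rho=\sqrt{1-\kappa_0}$.

Conditioning on $\xi_{-j}$ shows that $P_j\ge2\bar\Phi(\lambda/\sqrt{\kappa_0})$. Thus $M/N\to0$ forces $\lambda\to\infty$, while for bounded $\lambda$ the quantity $D\le\log(N/M)$ is bounded. For the statements on $D$, it suffices to prove $D\le\kappa^*+o(1)$ as $\lambda\to\infty$.

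From now on $\lambda$ is large. The symbol $\nu$ denotes any nonnegative quantity that is uniformly $O(\lambda^{-q})$ for every fixed $q$.

*Step 2: three groups of coefficients.* Put $\tau_j=\lambda-|a_j|$ and

$$I_0=\{j:\tau_j\le\lambda^{1/3}\},\qquad I_1=\{j:\tau_j>\lambda^{1/3}\},\qquad I_2=\{j:\tau_j>\lambda^{2/3}\}\subset I_1.$$

By Lemma 2, $|Y_j-W_j|\le C$ with probability at least $1/2$. Independently of this, $\operatorname{sign}(a_j)Y_j'$ exceeds $t+C$ with probability at least $\bar\Phi((t+C)/\sqrt{\kappa_0})$. Hence

$$P_j\ge e^{-Ct^2}\quad\text{if }\tau_j\le t\text{ and }1\le t<\lambda. \tag{10}$$

In particular, $|I_0|\le e^{C\lambda^{2/3}}M$.

*Step 3: comparison with plain thresholding.* For $j\in I_1$, let

$$\tilde s_j=\operatorname{sign}(a_j+\xi_j)\,1\{|a_j+\xi_j|>\lambda\},\qquad p_j=\Pr(\tilde s_j\ne0).$$

Then $\bar\Phi(\tau_j)\le p_j\le2\bar\Phi(\tau_j)$ and $p_j\ge2\bar\Phi(\lambda)$. Define $\eta>0$ by $\rho(1+\eta)+2\eta=1$, and consider the events

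$$\mathcal E_j=\{|Y_j|>\rho(1+\eta)\tau_j\}\cup\{|W_j|>\eta\tau_j\},\qquad\mathcal E_j'=\{|Y_j'|>\eta\tau_j\}.$$

If $s_j\ne0$ or $\tilde s_j\ne0$, then $|Y_j|+|Y'_j|+|W_j|>\tau_j$, so $\mathcal E_j$ or $\mathcal E_j'$ occurs. The event $\mathcal E'_j$ is independent of $\xi_{-j}$ and has probability at most $\nu$. By Lemma 2,

$$\Pr(\mathcal E_j)\le2\bar\Phi((1+\eta)\tau_j)+CQ_je^{-\eta^2\tau_j^2/8}\le\nu\,(p_j+Q_j).$$

Fix $q\ge2$ and put $\zeta=\lambda^{-q}$. Since $\tau_j\le\lambda$,

$$\Pr\big(\big||a_j+\xi_j|-\lambda\big|\le\zeta\big)\le4\zeta\phi(\tau_j-\zeta)\le C\lambda\zeta\,p_j. \tag{11}$$

Outside the event in (11), $s_j\ne\tilde s_j$ requires $|W_j|>\zeta$ together with $\mathcal E_j\cup\mathcal E_j'$. Therefore

$$\Pr(s_j\ne\tilde s_j)\le C\lambda\zeta\,p_j+\Pr(\mathcal E_j)+\Pr(\mathcal E_j')\,CQ_j/\zeta^2 .$$

As $q$ is arbitrary, $\Pr(s_j\ne\tilde s_j)\le\nu(p_j+Q_j)$. Summing over $I_1$ and using $p_j\le P_j+\Pr(s_j\ne\tilde s_j)$ and (9), we find

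$$\sum_{I_1}p_j\le2M,\qquad\sum_{I_1}\Pr(s_j\ne\tilde s_j)\le\nu M,\qquad\sum_{I_1}\Pr(\mathcal E_j)\le\nu M. \tag{12}$$

*Step 4: rare selections do not interact.* Let $B=S\cap I_2$ and $A=S\setminus I_2$. We claim that, for $g=s_B$ and for $g=\xi_B/(2\lambda)$,

$$E\left\|\big((\Sigma-I)g\big)_S\right\|^2\le\nu M. \tag{13}$$

Let $\psi$ be the odd continuous function that is zero on $[0,\lambda]$, linear on $[\lambda,\lambda+\zeta]$, and one beyond. For $i\in I_2$, put $\tilde g_i=\psi(a_i+\xi_i)$ in the first case. In the second case, let $\tilde g_i$ be $|\psi(a_i+\xi_i)|$ times $\xi_i/(2\lambda)$ clipped to $[-1,1]$. For $i\notin I_2$, put $\tilde g_i=0$.

Each $\tilde g_i$ is a function of $\xi_i$ that is bounded by one, is $(2/\zeta)$-Lipschitz, and vanishes when $\tilde s_i=0$. It equals $g_i$ unless $s_i\ne\tilde s_i$, or the event in (11) occurs, or $|\xi_i|>2\lambda$. Since $E[1+\xi_i^2;|\xi_i|>2\lambda]\le\nu p_i$, (11) and (12) give

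$$E\|g-\tilde g\|^2\le(\nu+C\lambda\zeta)M.$$

Consider $V=(\Sigma-I)\tilde g$. As $\Sigma$ has a unit diagonal, $V_j$ is a function of $\xi_{-j}$. The means satisfy

$$\|EV\|^2\le C\sum_{I_2}p_i^2\le\nu M.$$

The centered variable $V_j^\circ=V_j-EV_j$ is $(C/\zeta)$-Lipschitz in $\omega$. Moreover $E\|\nabla V_j\|^2\le C\zeta^{-2}\tilde Q_j$, where $\tilde Q_j=\sum_{i\in I_2}\Sigma_{ij}^2p_i$. Lemma 2 yields

$$E(V_j^\circ)^2\le C\zeta^{-2}\tilde Q_j,\qquad E(V_j^\circ)^4\le C\zeta^{-4}\tilde Q_j .$$

Here $\sum_j\tilde Q_j\le CM$ and $\tilde Q_j\le Ce^{-\lambda^{4/3}/2}$. The bound on $|I_0|$ from Step 2 thus gives $\sum_{I_0}E(V_j^\circ)^2\le\nu M$.

For $j\in I_1$, the event $j\in S$ is contained in $\mathcal E_j\cup\mathcal E_j'$, and $\mathcal E_j'$ is independent of $V_j$. Hence

$$E\left[(V_j^\circ)^2;j\in S\right]\le\nu\,E(V_j^\circ)^2+\left(E(V_j^\circ)^4\,\Pr(\mathcal E_j)\right)^{1/2}.$$

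By Cauchy–Schwarz and (12), the sum over $I_1$ is at most $\nu M$. Altogether, the left side of (13) is at most $(\nu+C\lambda\zeta)M$. Since $q$ is arbitrary, the claim follows.

*Step 5: the derivative of the risk.* For $g$ supported on $S$ we have $\Sigma_{SS}^{-1}g-g=-\Sigma_{SS}^{-1}((\Sigma-I)g)_S$. So (13) gives

$$E\|\Sigma_{SS}^{-1}g-g\|^2\le\nu M\quad\text{for } g=s_B\text{ and }g=r_B. \tag{14}$$

Let $M_A=E|A|$. Jensen's inequality and $Ee^{\xi_j^2/4}=\sqrt2$ give $E[\xi_j^2;j\in S]\le4P_j\log(\sqrt2/P_j)$. With (10), this implies $E\|\xi_A\|^2\le C\lambda^{4/3}M_A$, and so $E\|r_A\|^2\le C\lambda^2M$. Now decompose

$$s^T\Sigma_{SS}^{-1}r=s^T\Sigma_{SS}^{-1}r_B+r_A^T\Sigma_{SS}^{-1}s_B+s_A^T\Sigma_{SS}^{-1}r_A .$$

By (14) and Cauchy–Schwarz, the first two terms may be replaced by $s_B^Tr_B$ and $r_A^Ts_B=0$, at an expected cost of $\nu M$. The third term is at least $\lambda|A|/\kappa-\|s_A\|\|\xi_A\|/\kappa_0$. Thus

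$$\tfrac12R'(\lambda)\ge E[s_B^Tr_B]+\left(\lambda/\kappa-C\lambda^{2/3}\right)M_A-\nu M.$$

Let $p=\bar\Phi(\lambda)$, $h=\phi(\lambda)/p\sim\lambda$, and $\ell_j=\log(P_j/2p)$. Apply Lemma 1 to $\pm\xi_j$ on the events $s_j=\pm1$, and merge the two signs by convexity. This gives

$$h\,E[s_B^Tr_B]\ge\sum_{I_2}P_j(\ell_j-1).$$

Since $R'(\lambda)\le0$, we arrive at

$$\sum_{I_2}P_j\ell_j+(1-o(1))\frac{\lambda^2}{\kappa}M_A\le(1+o(1))M. \tag{15}$$

For $j\in I_2$ we have $P_j\ell_j\ge P_j-2p\ge P_j-p_j$. By (12), the first sum in (15) is therefore at least $-\nu M$. For $j\notin I_2$ we have $\ell_j\le\log(1/2p)=(1+o(1))\lambda^2/2$. Multiplying (15) by $\kappa^*$ now yields

$$\sum_jP_j\ell_j\le(\kappa^*+o(1))M.$$

Finally, $P_j\ge2p$ outside $I_2$ by (10), and $\sum_{I_2}(2p-P_j)\le\nu M$ by (12). So $2Np\le(1+\nu)M$, and

$$D=\frac1M\sum_jP_j\ell_j+\log\frac{2Np}M\le\kappa^*+o(1).$$

For the second bound in (8) there are two cases. If $M/N\ge\sqrt\epsilon$, then $1-\mathrm{FDR}\le N_1/M\le\sqrt\epsilon$. Otherwise the first bound applies, and (2) finishes the argument.

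*Step 6: sharpness.* For $\kappa\le2$, take $X=I$ and let $\sigma\to\infty$ in Proposition 2.

For $\kappa>2$, let all nonzeros equal one. Let $\Sigma$ be the identity, except for correlation $(\kappa-1)/(N_1-1)$ between each pair of nonzero positions. For large $N_1$ the eigenvalues lie in $[\kappa_0,\kappa]$. The indicator of the support is an eigenvector with eigenvalue $\kappa$.

Let $\sigma\to0$ and put $T=\lambda/\sigma$. The optimality conditions give $\|X(\hat v-v)\|\ge\min(\lambda-\|\xi\|_\infty,\|Xv\|)$, whereas $R(0)=N\sigma^2$. So $T$ stays bounded at a global minimum. Uniformly for bounded $T$, all nonzeros are selected with positive sign with probability tending to one. By (3),

$$\frac{R'(\lambda)}{2\sigma}\to\frac{N_1T}{\kappa}-2N_0\bar\Phi(T)m(T).$$

The minimizer converges to the unique zero $T_*$ of this increasing function. The ratio of false to true discoveries then tends to $T_*/(\kappa\,m(T_*))$. For $\epsilon\to0$ we have $T_*^2\sim2\log(1/\epsilon)$ and $m(T_*)\sim1/T_*$. Hence $1-\mathrm{FDR}\sim\kappa/(2\log(1/\epsilon))$.

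In both examples $M/N\to0$, so (2) shows that the bound on $D$ is sharp too. □

## 5 Minimum risk thresholds in Bayesian models

Suppose that $X=I$ and that the coefficients are drawn independently from a prior with finite variance and mass $1-\epsilon$ at zero. Let $\lambda\in(0,\infty)$ minimize the expected risk. The proof of Proposition 1 holds verbatim, with expectations in place of averages.

The FDR is now the probability that a survivor is pure noise. By the law of large numbers, it is also the limit of the realized fraction of false discoveries as $N\to\infty$. The inequality $D\le1$ says that the law of a coefficient, given that it survived, is within one nat of the prior.

Exact zeros are not essential. The bounds on $D$ make no use of sparsity. Likewise, the proofs of (4) and (8) bound the share of the survivors that falls in *any* fixed set of $\epsilon N$ positions. For (4), one only needs $G\ge-1$ and $\cosh\ge1$ outside that set. Applied to the $\epsilon N$ largest coefficients, this covers data with many near-zeros.

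## 6 An illustration

Table 1 lists the two limits in Proposition 2. The last row is a lower bound for every signal with the given sparsity, at every noise level.

| $\epsilon$ | 1/2 | 1/10 | 1/50 | 1/1000 |
|---|---|---|---|---|
| FDR for $\sigma\to0$ | 0.40 | 0.70 | 0.81 | 0.89 |
| FDR for $\sigma\to\infty$ | 0.29 | 0.59 | 0.72 | 0.83 |

Table 1: False discovery rate of the minimum risk soft threshold, for normal noise and nonzeros of equal magnitude.

The test model in [3] has $\epsilon=1/50$, so its FDR is at least $0.72$ for every $\sigma$. The bound (4) exceeds one half when $x_\epsilon\tanh x_\epsilon>2$, which holds for all $\epsilon\le0.19$.

The direction of the change in Table 1 has a simple explanation. In light noise, the threshold remains a moderate multiple of $\sigma$ in order to limit the shrinkage of the large coefficients. In heavy noise it moves far into the tail and keeps very little, but what it keeps is more often a true coefficient. For $\epsilon\to0$, the share of true discoveries doubles between the two limits.

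## 7 Conclusion

Under symmetric log-concave noise, the position of a coefficient that survives a minimum risk soft threshold is within one nat of uniform. This forces a false discovery rate close to one for sparse data (Proposition 1). For normal noise, the exact bound is approached by equal magnitudes in heavy noise (Proposition 2). For the lasso in normal noise on well-conditioned designs, one nat becomes $\max(1,\kappa/2)+o(1)$ nats as the selected fraction tends to zero (Proposition 3). Heavy noise is the extremal case for $\kappa\le2$. Beyond that value, positively correlated coefficients in light noise take over.

These results concern the deterministic minimum risk threshold and designs of full column rank. They do not cover data-driven thresholds, and it remains open whether bounds on sparse eigenvalues suffice in Proposition 3.

## References

[1] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49(4):1864–1903, 2021.

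[2] D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 99:277–303, 1994. (The light noise constant $k$ of Proposition 2 is the minimax soft threshold for sparse vectors, which goes back to this work.)

[3] M. Jansen. Minimum risk thresholds for data with heavy noise. *IEEE Signal Processing Letters*, 13(5):296–299, 2006.

[4] A. Javanmard and A. Montanari. Debiasing the lasso: optimal sample size for Gaussian designs. *Annals of Statistics*, 46(6A):2593–2622, 2018.

[5] C. Leng, Y. Lin, and G. Wahba. A note on the lasso and related procedures in model selection. *Statistica Sinica*, 16:1273–1284, 2006.

[6] N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the lasso. *Annals of Statistics*, 34(3):1436–1462, 2006.

[7] A. Mousavi, A. Maleki, and R. G. Baraniuk. Consistent parameter estimation for LASSO and approximate message passing. *Annals of Statistics*, 46(1):119–148, 2018.

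[8] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pages 167–241. Springer, 1986.

[9] W. Su, M. Bogdan, and E. Candès. False discoveries occur early on the lasso path. *Annals of Statistics*, 45(5):2133–2150, 2017.

[10] R. Tibshirani. Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B*, 58(1):267–288, 1996.

[11] S. Wang, H. Weng, and A. Maleki. Which bridge estimator is the best for variable selection? *Annals of Statistics*, 48(5):2791–2823, 2020.
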